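# On the Number of Factorizations Needed for Least Squares with a Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem with a quadratic inequality constraint is usually solved by factorizing its normal equations for a sequence of trial multipliers. We determine, up to an additive constant, how many factorizations this takes in the worst case. If the multiplier is known within a factor $\kappa\ge2$ and $s$ solves are allowed per factorization, the number required for a relative accuracy $\varepsilon\le10^{-8}$ is

$$\log_2\Big(1+\frac{\ln\kappa}{\ln(s+1)}\Big)+\frac{\ln\ln(1/\varepsilon)}{\ln\big(s+\sqrt{s^2+1}\big)}+O(1).$$

This is the optimum over all deterministic methods which work in exact arithmetic and use the matrices only through solves with nonnegative shifts and $O(s)$ products per factorization. Bisection followed by a projection method attains it. Methods whose shifts never exceed the true multiplier are much slower. For fixed $s\ge2$ and $\varepsilon$, their best worst-case count for a norm constraint has the order $\ln\kappa/\ln\ln\kappa$, and Reinsch's iteration attains this order.

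## 0. Introduction.

All matrices and vectors are real, and $\|\cdot\|$ is the Euclidean norm. We study the problem

$$\|Ax-b\|=\min\quad\text{subject to}\quad\|Cx-d\|\le\alpha. \tag{0.1}$$

When the constraint is active, its Lagrange multiplier $\lambda^*$ is the root of a scalar equation, the secular equation. Each trial value $\lambda$ costs a factorization of $A^TA+\lambda C^TC$, while further solves with the same factors are cheaper. We ask how few factorizations can be guaranteed to suffice.

The standard iteration is that of Reinsch [11], which is also the basis of the trust region algorithm of Moré and Sorensen [8]. It has order two and approaches $\lambda^*$ monotonically from below. Gander [5] sought a method of higher order that is also reliable far from the root. He showed that each further solve gives two more derivatives of the secular function, and that an antiderivative comes for free. For the third order method he proposed, he could prove neither monotonicity nor global convergence.

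Globally convergent methods of higher order were later given by Gould, Robinson and Thorne [6]. Ye [13] combined binary search with Newton's method and obtained a doubly logarithmic upper bound. Al Daas and Gould [1] use one factorization and many solves. Lower bounds are known for methods that use only matrix-vector products [4], [9]. We know of none for methods that may solve shifted systems.

We give upper and lower bounds that differ by an additive constant (Theorem 1.1). They have three consequences for the methods defined in Section 1.

1. Far from the root, nothing improves on bisection of $\ln\lambda$ by more than a bounded number of steps, if the number $s$ of solves per factorization is fixed.
2. Near the root, the best order that can be guaranteed is $\rho=s+\sqrt{s^2+1}$. With the two solves of a third order method one can thus reach $2+\sqrt5$, and no more.
3. Requiring the shifts to stay below $\lambda^*$ raises the dependence on $\kappa$ from $\ln\ln\kappa$ to $\ln\kappa/\ln\ln\kappa$, whatever the order of the method (Section 4).

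The number $\rho$ is known as the limiting order of line searches by Hermite interpolation [2], [12]. Kressner, Lu and Vandereycken [7] proved the order $1+\sqrt2$ for a subspace method in eigenvalue optimization. Section 2 uses the same interpolation mechanism, with constants that do not depend on the problem.

The main part of the paper is the lower bound in Section 3. It uses the resisting oracle of Nemirovski and Yudin [9], and the idea of Brent, Winograd and Wolfe [3] of moving a root by a perturbation that vanishes at all earlier nodes. Here the perturbed function must remain the secular function of a matrix that reproduces every vector already returned. Preserving this property is the central difficulty.

## 1. Basic Definitions and Remarks.

We assume that the nullspaces of $A$ and $C$ intersect trivially. For $\lambda>0$ put

$$H(\lambda)=A^TA+\lambda C^TC,\qquad \|x\|_\lambda^2=x^TH(\lambda)x,\qquad Q_\lambda(x)=\|Ax-b\|^2+\lambda\|Cx-d\|^2 .$$

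The minimizer of $Q_\lambda$ is $x(\lambda)=H(\lambda)^{-1}(A^Tb+\lambda C^Td)$. By [5, (2.22)], the *length function* has the form

$$f(\lambda):=\|Cx(\lambda)-d\|^2=f_\infty+\sum_i\frac{c_i^2}{(\lambda+t_i)^2},\qquad f_\infty\ge0,\quad t_i\ge0. \tag{1.1}$$

Let $\mathcal P(\kappa)$ be the class of problems (0.1), of any size, for which $f$ is not constant and $f(\lambda^*)=\alpha^2$ for some $\lambda^*\in[1,\kappa]$. The solution is then $x^*=x(\lambda^*)$. Any known positive bracket for $\lambda^*$ can be brought to this form by scaling $A$ and $b$. The subclass with $C=I$, $d=0$ is $\mathcal P_0(\kappa)$.

Fix an integer $p\ge4$. A *method* is a deterministic procedure that knows $b,d,\alpha,\kappa$ and the dimensions, and works in *rounds*. In round $j$ it names a shift $\lambda_j\ge0$ with $H(\lambda_j)$ nonsingular. It then performs, in any order,

- at most $s$ solves $v\mapsto H(\lambda_i)^{-1}v$, each with any $i\le j$;
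- at most $ps$ products of $A$, $A^T$, $C$ or $C^T$ with a vector.

Shifts and vectors may depend in any way on the earlier results. If $C=I$, a solve may also use the dual matrix $AA^T+\lambda_iI$ of [5]. All other computation is exact and free. A round thus stands for one factorization and the work done before the next one.

An *$\varepsilon$-solution* is a pair $(\hat x,\hat\lambda)$ with

$$\|C\hat x-d\|\le\alpha,\qquad \|\hat x-x^*\|_{\lambda^*}^2\le\varepsilon^2\lambda^*\alpha^2,\qquad|\hat\lambda-\lambda^*|\le\varepsilon\lambda^*. $$

In $\mathcal P_0(\kappa)$ this implies $\|\hat x-x^*\|\le\varepsilon\alpha=\varepsilon\|x^*\|$. Let $N(s,\kappa,\varepsilon)$ be the least number of rounds in which some method finds an $\varepsilon$-solution of every problem in $\mathcal P(\kappa)$. Put $L=\ln\kappa$ and

$$\rho=s+\sqrt{s^2+1},\qquad N^*=\log_2\Big(1+\frac{L}{\ln(s+1)}\Big)+\frac{\ln\ln(1/\varepsilon)}{\ln\rho}.$$

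Note that $\rho^2=2s\rho+1$. Unspecified constants depend only on $p$.

**Theorem 1.1.** *Uniformly for $s\ge1$, $\kappa\ge2$ and $0<\varepsilon\le10^{-8}$,*

$$N(s,\kappa,\varepsilon)=N^*+O(1).$$

The two halves of this statement are Corollary 2.2 and Theorem 3.1.

## 2. A Globally Convergent Method of Order $\rho$.

### 2.1 The Projected Problem.

Let $g(\lambda)=\min_xQ_\lambda(x)$. Since $x(\lambda)$ is stationary, $g'=f$; compare [5, Corollary 5.1]. If $x$ is restricted to an affine subspace $W$, we obtain a problem of the same type, with functions $x_W$, $g_W$ and $f_W=g_W'$. In particular $f_W$ has the form (1.1).

Comparing terms in (1.1) gives, for $\mu>0$ and $\operatorname{Re}z>0$,

$$|f'(z)|\le\max(1,\mu/\operatorname{Re}z)^3\,|f'(\mu)|,\qquad \mu|f'(\mu)|\le2f(\mu). \tag{2.1}$$

The same holds for $f_W$.

We call $\mu$ a *node* of $W$ if $W$ contains $x(\mu)+\operatorname{span}\{x'(\mu),\dots,x^{(s-1)}(\mu)\}$. These vectors are computed in one round from the recursion of [5, Section 5.4],

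$$H(\mu)x'=-C^T(Cx-d),\qquad H(\mu)x^{(k)}=-kC^TCx^{(k-1)}\quad(k\ge2).$$

Together with their images under $A$ and $C$, which determine the projected problem, they require at most $3s+1$ products.

**Lemma 2.1.** *If $\mu$ is a node of $W$, then $h=g_W-g$ has a zero of order at least $2s$ at $\mu$, and*

$$|h(z)|\le\max(1,\mu/\operatorname{Re}z)^3\,|z-\mu|^2\,|f'(\mu)|\qquad(\operatorname{Re}z>0). \tag{2.2}$$

*Proof.* For $\lambda>0$ we have $h(\lambda)=\min_{x\in W}\|x-x(\lambda)\|_\lambda^2\ge0$. The Taylor polynomial of degree $s-1$ of $x(\lambda)$ at $\mu$ lies in $W$. This proves the first assertion.

Since $h$ has a minimum at $\mu$, we have $f'(\mu)\le f_W'(\mu)\le0$. Applying (2.1) to $f$ and $f_W$ gives

$$|h''(z)|\le2\max(1,\mu/\operatorname{Re}z)^3|f'(\mu)|.$$

Integrate twice along the segment from $\mu$ to $z$. □

### 2.2 The Algorithm.

```
(a) l := 1; r := κ;
    while r > 1.01 l do
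    begin μ := sqrt(l r);
          if f(μ) ≥ α² then l := μ else r := μ
    end;
(b) λ[0] := l; λ[1] := r;
    for k := 1 step 1 until K do
    begin W := the smallest affine space with nodes λ[0], ..., λ[k];
          λ[k+1] := the positive root of f_W(λ) = α²
    end;
```

The result is $\hat\lambda=\lambda_{K+1}$, $\hat x=x_W(\hat\lambda)$. If some $\lambda_{k+1}$ equals an earlier node, then it equals $\lambda^*$, and we stop with the exact solution. We may therefore assume that the nodes are distinct.

**Theorem 2.1.** *Let $l<r\le1.01\,l$, $\lambda^*\in[l,r]$ and $K\ge1$. Then part (b) is well defined, and in $K+1$ rounds it yields an $\varepsilon$-solution with $\varepsilon=\exp(-2\rho^{K-1})$.*

*Proof.* Scale so that $\lambda^*=1$, and put $D=|f'(1)|>0$. Define

$$\varepsilon_0=\varepsilon_1=0.03,\qquad \Omega_k=\prod_{i=0}^k\varepsilon_i^{2s},\qquad\varepsilon_{k+1}=34\,\Omega_k/\varepsilon_k\quad(k\ge1).$$

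Then $\varepsilon_2=34(0.03)^{4s-1}\le e^{-2\rho}$, and $\varepsilon_{k+1}=\varepsilon_{k-1}\varepsilon_k^{2s}$ for $k\ge2$. So the sequence is nonincreasing, and $\varepsilon_k\le\exp(-2\rho^{k-1})$ for $k\ge1$.

We show by induction that $3|\lambda_i-1|\le\varepsilon_i$. This is true for $i=0,1$. Assume it for $i\le k$, and write

$$h=\omega q,\qquad\omega(z)=\prod_{i=0}^k\big(3(z-\lambda_i)\big)^{2s},\qquad m=2s(k+1).$$

By Lemma 2.1, $q$ is holomorphic on $|z-1|\le\frac12$. On the boundary of this disc $|\omega|\ge1.47^m\ge m$. There, by (2.2) with $\mu=\lambda_0\le1$ and by (2.1), also $|h|\le8(0.51)^2D\le3D$. Hence $|q(1)|\le3D/m$ and $|q'(1)|\le6D/m$. Since $|\omega(1)|\le\Omega_k$ and $|\omega'(1)|\le3m\Omega_k/\varepsilon_k$, we get

$$|f_W(1)-\alpha^2|=|h'(1)|\le10D\Omega_k/\varepsilon_k\le0.3\,D\varepsilon_{k+1}. \tag{2.3}$$

The functions $f_W$ and $f$ agree at $l$ and $r$, so their derivatives agree at some point between. By (2.1),

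$$|f_W'|\ge(0.99/1.01)^3(1.01)^{-3}D\ge0.9D\quad\text{on }[0.99,1.01].$$

With (2.3), this shows that $f_W=\alpha^2$ has a root within $\varepsilon_{k+1}/3$ of $1$. By (1.1) it is the only positive root. The induction is complete.

Finally $\|C\hat x-d\|=\|Cx^*-d\|=\alpha$, so $Q_\lambda(\hat x)-Q_\lambda(x^*)$ does not depend on $\lambda$. At $\lambda^*$ it equals $\|\hat x-x^*\|^2_{\lambda^*}$, and at $\hat\lambda$ it is at most $h(\hat\lambda)$. By (2.2) with $\mu=\lambda_K$, and since $D\le2\alpha^2$,

$$h(\hat\lambda)\le(1.01/0.99)^3(2\varepsilon_K/3)^2(0.99)^{-3}D\le\varepsilon_K^2\alpha^2.\qquad□$$

Each step of (a) halves $\ln(r/l)$, and $2^{-7}<\ln1.01$. We therefore have an explicit bound.

**Corollary 2.1.** *For $\kappa\ge2$ and $\varepsilon\le1/e$,*

$$N(s,\kappa,\varepsilon)\le\lceil\log_2\ln\kappa\rceil+\Big\lceil\frac{\ln\ln(1/\varepsilon)}{\ln\rho}\Big\rceil+9 .$$

### 2.3 Many Solves per Factorization.

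For large $s$ the bisection can be stopped earlier.

**Lemma 2.2.** *There is an absolute constant $s_0$ with the following property. If $s\ge s_0$, $\mu\le\lambda^*\le\sqrt s\,\mu$, and $\mu$ is a node of $W$, then $f_W=\alpha^2$ has a unique positive root, and it lies within $\lambda^*/300$ of $\lambda^*$.*

*Proof.* Scale so that $\mu=1$, and put $R=2\sqrt s$. The disc $\mathcal D_R$ with diameter $[1/R,R]$ is given by $|z-1|/|z+1|\le\theta_R$, where $\theta_R=(R-1)/(R+1)$. We have $\theta_R/\theta_{2R}\le e^{-1/R}$.

By (2.2), $|h|\le(2R)^5|f'(1)|$ on $\mathcal D_{2R}$. The maximum principle, applied to $h(z)\big((z+1)/(z-1)\big)^{2s}$, gives

$$|h|\le(2R)^5e^{-\sqrt s}\,|f'(1)|\quad\text{on }\mathcal D_R .$$

For large $s$, the discs of radius $\frac12$ about $\lambda_\pm=(1\pm\frac1{300})\lambda^*$ lie in $\mathcal D_R$. Hence $|f_W(\lambda_\pm)-f(\lambda_\pm)|\le2(2R)^5e^{-\sqrt s}|f'(1)|$. On the other hand, $|f(\lambda_\pm)-\alpha^2|\ge R^{-3}|f'(1)|/300$ by (2.1). For large $s$, therefore, $f_W-\alpha^2$ changes sign between $\lambda_-$ and $\lambda_+$. □

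**Corollary 2.2.** *$N(s,\kappa,\varepsilon)\le N^*+O(1)$ for $\kappa\ge2$ and $\varepsilon\le1/e$.*

*Proof.* For $s<s_0$ use Corollary 2.1. Otherwise bisect until $r\le\sqrt s\,l$. One round at $l$ then gives, by Lemma 2.2, a bracket of ratio $301/299<1.01$. Continue with (b). □

## 3. The Lower Bound.

In this section $C=I$, $d=0$ and $\alpha^2=\frac12$. An adversary answers the requests of the method and fixes the matrix $A$ only at the end.

### 3.1 Replacing the Matrix by a Measure.

The adversary holds a finite measure $\beta$ with a positive density on $(1,\kappa)$. It describes the problem in which $A$ is multiplication by $\sqrt t$ on $L^2(\beta)$ and $b=1$. For this problem

$$x(\lambda)=\frac{\sqrt t}{t+\lambda},\qquad f(\lambda)=\int\frac{t\,d\beta(t)}{(t+\lambda)^2}. \tag{3.1}$$

Suppose that $m$ operations (solves, or products with $A$ or $A^T$) have been performed. Let $q(t)=\prod(t+\lambda)$, with one factor for each solve, and put

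$$\mathcal K=\{P/q:\deg P\le m\},\qquad\mathcal R=\{P/q^2:\deg P\le2m+1\},$$

where $P$ denotes a polynomial. Both spaces grow with each operation. A change of $\beta$ is *allowed* if the density stays positive and the integrals of all functions in the current $\mathcal R$ stay the same.

**Lemma 3.1.** *Let a method perform at most $\bar m$ operations, and let $n\ge3\bar m+6$. An adversary who makes only allowed changes can supply $b\in\mathbb R^n$ and the answers so that the following holds at every stage. If the current measure has $f(\lambda^*)=\alpha^2$ with $\lambda^*>0$, and if $\hat x\in\mathbb R^n$, then there is an $n\times n$ matrix $A$ which produces all answers given so far, such that the spectrum of $A^TA$ lies in $[1,\kappa]$, the multiplier is $\lambda^*$, and*

$$\|\hat x-x^*\|^2\ge\min_{\varphi\in\mathcal K}\int t\Big(\frac1{t+\lambda^*}-\varphi\Big)^2d\beta. \tag{3.2}$$

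*Proof.* The adversary keeps

- linear isometries $U:\mathcal K\to\mathbb R^n$ and $V:\sqrt t\,\mathcal K\to\mathbb R^n$, for the norm of $L^2(\beta)$;
- subspaces $Y\perp\operatorname{range}U$ and $Z\perp\operatorname{range}V$, with an isometry $J$ of $Z$ onto $Y$.

Initially $Y=Z=\{0\}$ and $b=U1$. An allowed change does not alter the inner products on $\mathcal K$ or on $\sqrt t\,\mathcal K$.

Suppose a vector $v$ in the domain of $A$ is submitted. If its component orthogonal to $\operatorname{range}V\oplus Z$ is not zero, adjoin that component to $Z$. In this case also adjoin to $Y$ a direction orthogonal to $\operatorname{range}U\oplus Y$, and extend $J$. Now $v=V(\sqrt t\varphi)+z$ with $\varphi\in\mathcal K$ and $z\in Z$. A vector $u$ in the domain of $A^T$ is treated symmetrically, so that $u=U\varphi+y$ with $y\in Y$.

Next extend $U$ and $V$ isometrically to the enlarged spaces, keeping their ranges orthogonal to $Y$ and $Z$. The answer is given by the appropriate one of the rules

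$$Av=U(t\varphi)+Jz,\qquad (A^TA+\lambda I)^{-1}v=V\frac{\sqrt t\varphi}{t+\lambda}+\frac z{1+\lambda},$$

$$A^Tu=V(\sqrt t\varphi)+J^{-1}y,\qquad (AA^T+\lambda I)^{-1}u=U\frac{\varphi}{t+\lambda}+\frac y{1+\lambda}.$$

To construct $A$, decompose $\hat x=V(\sqrt t\hat\varphi)+z$ in the same way. Then $\dim Y=\dim Z\le\bar m+1$. By Carathéodory's theorem there is a positive measure $\tilde\beta$ on $[1,\kappa]$, with at most $2\bar m+5$ atoms, that has the same integrals as $\beta$ on $\mathcal R$ and on the two functions $t/(t+\lambda^*)^2$ and $t\big((t+\lambda^*)^{-1}-\hat\varphi\big)^2$.

Extend $U$ and $V$ to isometries of $L^2(\tilde\beta)$ into $Y^\perp$ and $Z^\perp$. Define $AV\psi=U(\sqrt t\psi)$ for $\psi\in L^2(\tilde\beta)$, and $A=J$ on $Z$. Let $A$ map the remaining orthogonal complements isometrically onto each other. This matrix obeys the four rules and has the required spectrum. Moreover $x(\lambda^*)=V\big(\sqrt t/(t+\lambda^*)\big)$ has norm $\alpha$, so it is $x^*$. Since $z\perp\operatorname{range}V$, (3.2) follows. □

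### 3.2 Changes That the Method Cannot See.

The function

$$w(\lambda)=\ln\frac{\lambda+1}{\lambda+\kappa}$$

maps the complement of $[-\kappa,-1]$ in the Riemann sphere conformally onto the strip $|\operatorname{Im}w|<\pi$. It satisfies $w(\infty)=0$ and $w([1,\kappa])\supset[1-L,-1]$. The factor $\chi=\lambda w'(\lambda)$ lies in $(0,1)$ for $\lambda>0$, and $\chi\ge\frac18$ on $[1,\kappa]$.

Let $\mathcal F$ be the set of functions that are bounded and continuous on the closed strip, holomorphic inside, and real on the real axis. For $F\in\mathcal F$ put $DF(u)=-\operatorname{Im}F(u+\pi\mathrm i)$. Cauchy's formula on a contour shrinking to $[-\kappa,-1]$ gives

$$F(w(\lambda))-F(0)=\int_1^\kappa\frac{d\beta_F(t)}{t+\lambda},\qquad d\beta_F=\frac1\pi DF\Big(\ln\frac{t-1}{\kappa-t}\Big)dt. \tag{3.3}$$

Multiply by $\lambda$ and differentiate. In the variable $u=w(\lambda)$, the function $f$ of (3.1) for the signed measure $\beta_F$ becomes

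$$f_F(u)=F(u)-F(0)+\chi F'(u). \tag{3.4}$$

If $DF>0$, then $f_F$ is strictly decreasing on $(-L,0)$, and by (3.1)

$$|f_F'|\le16f_F\quad\text{on }[1-L,-1]. \tag{3.5}$$

The point where $f_F=\frac12$ will be called the *root* of $F$.

For real $a$ we use the squared Blaschke factor $T_a(w)=\tanh^2\frac{w-a}4$. On the closed strip, with $u=\operatorname{Re}w$,

$$|T_a|\le1,\qquad|1-T_a|\le4e^{-|u-a|/2}. \tag{3.6}$$

On the real axis,

$$|T_a'/T_a|=1/\sinh(|u-a|/2), \tag{3.7}$$

which is also at most $4e^{-|u-a|/2}$ when $|u-a|\ge1$.

The *node* of round $j$ is now $a_j=w(\lambda_j)$. It is convenient to let round 1 be an additional idle round with node $a_1=0$. It contains no operations, and $b$ is handed out at its end. Put $B_0=1$ and

$$B_j=B_{j-1}\,T_0^{ps}\prod_aT_a ,$$

where $a$ runs through the nodes used by the $s$ solves of round $j$. Solves that were not performed are assigned the node $a_j$.

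**Lemma 3.2.** *Let $j\ge1$, $\psi\in\mathcal F$ and $\Delta=B_j\psi$. Then $\beta_\Delta$ annihilates the space $\mathcal R$ reached at the end of round $j$. If $\lambda^*>0$ is not one of the shifts and $\psi(w(\lambda^*))=0$, it also annihilates $(t+\lambda^*)^{-1}\mathcal R$.*

*Proof.* Let $M\le ps(j-1)$ be the number of products so far. The left side of (3.3) for $\Delta$ vanishes at each shift to at least twice the order of the corresponding factor in $q$. At infinity it vanishes to order at least $2psj\ge2M+3$. So $\beta_\Delta$ annihilates the partial fractions belonging to $q^2$, and the polynomials of degree at most $2M+1$. These span $\mathcal R$. In the second case it annihilates $1/(t+\lambda^*)$ as well. □

Thus, once the shift of round $j+1$ has been named, the adversary may add to $F$ any multiple $B_j\psi$ that keeps $DF$ positive.

### 3.3 Far from the Root.

The function $\sigma(w)=1/(1+e^{w/2})$ belongs to $\mathcal F$. On the closed strip $\operatorname{Re}e^{w/2}\ge0$, so

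$$|\sigma|\le\min(1,e^{-u/2}),\qquad|1-\sigma|\le\min(1,e^{u/2}),\qquad D\sigma(u)=\frac1{2\cosh(u/2)}. \tag{3.8}$$

The adversary hides a step of this shape in a shrinking interval. It starts with a closed interval $I_0\subset[1-L,-1]$. After learning $a_j$, it chooses a closed interval $I_j$ of length $|I_j|\ge1$ and positive numbers $\gamma_j,\delta_j$ such that, with $S=11(p+1)s$,

$$\text{the open }\gamma_j\text{-neighborhood of }I_j\text{ lies in }I_{j-1}\text{ and omits }a_j, \tag{3.9}$$

$$8S\,|I_{j-1}|\,e^{-\gamma_j/2}\le\delta_j,\qquad\delta_1+\dots+\delta_j\le0.01. \tag{3.10}$$

These conditions imply $Se^{-\gamma_j/2}\le1/800$ and $\gamma_j\ge20$. Put

$$P_j(w)=\frac1{|I_j|}\int_{I_j}\sigma(w-v)\,dv,\qquad m_j=1-\delta_1-\dots-\delta_j .$$

Round $j$ is answered with the measure of

$$F_j=F_{j-1}+m_jB_{j-1}(P_j-P_{j-1}),\qquad F_0=P_0 .$$

In effect, a small mass $\delta_j$ is left behind in $I_{j-1}$. The next lemma shows that it absorbs the disturbance caused by the factor $B_j$.

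**Lemma 3.3.** *For $j\ge1$,*

$$DF_j(u)\ge\frac{0.99}{4|I_j|}\,e^{-\operatorname{dist}(u,I_j)/2},$$

*so that the changes are allowed. Moreover $F_j$ has a root at distance less than $4$ from $I_j$.*

*Proof.* Write $\xi_j=\operatorname{dist}(u,I_j)$. Integrating $D\sigma$ over a unit subinterval of $I_j$ nearest to $u$ gives

$$DP_j(u)\ge e^{-\xi_j/2}/(4|I_j|). \tag{3.11}$$

Round $i\le j$ contributes $(p+1)s$ factors $T_a$ to $B_j$, each with $a\in\{a_1,\dots,a_i\}$. By (3.9), such an $a$ has distance at least $\gamma_i+\dots+\gamma_j\ge\gamma_j+j-i$ from $I_j$. Summing over all factors of $B_j$, we find

$$\sum_a4e^{-|u-a|/2}\le Se^{(\xi_j-\gamma_j)/2}. \tag{3.12}$$

Hence $|B_j-1|\le\min(2,Se^{(\xi_j-\gamma_j)/2})$ by (3.6). Also $|P_{j+1}-P_j|\le2e^{-\xi_j/2}$ by (3.8). Therefore $E_j=m_{j+1}(B_j-1)(P_{j+1}-P_j)$ satisfies, on the closed strip,

$$|E_j|\le2Se^{-\max(\xi_j,\gamma_j)/2}\le2Se^{-(\gamma_j+\xi_{j-1})/2}\le\frac{\delta_j\,e^{-\xi_{j-1}/2}}{4|I_{j-1}|}. \tag{3.13}$$

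The second inequality uses (3.9), and the third uses (3.10). By induction,

$$F_j=m_jP_j+\sum_{i=1}^j\delta_iP_{i-1}+\sum_{i=1}^{j-1}E_i .$$

By (3.11) and (3.13), $|DE_i|\le\delta_iDP_{i-1}$. So $DF_j\ge m_jDP_j$, which proves the first assertion.

The same formula gives $|F_j-P_j|\le0.03$ on the strip. By Cauchy's estimate, $|F_j'-P_j'|\le0.01$ on the real axis. Thus $|f_{F_j}-f_{P_j}|\le0.07$. We have $-\frac18\le P_j'\le0$ and $0\le P_j(0)\le\sigma(4)<0.12$. If $I_j=[l,r]$, then (3.4) yields

$$f_{F_j}(r+4)\le0.12+0.07<\tfrac12,\qquad f_{F_j}(l-4)\ge0.88-0.12-0.125-0.07>\tfrac12.\qquad□$$

### 3.4 Near the Root.

Define $\eta_0=1$ and, for $i\ge0$,

$$\Pi_i=2^{-i-1}\prod_{l=1}^i(\eta_l/5)^{2s},\qquad\eta_{i+1}=10^{-7}\,2^{-i}\,\Pi_i/\eta_i. \tag{3.14}$$

Then $\eta_1=5\cdot10^{-8}$, and $\eta_{i+1}=\frac14\eta_{i-1}(\eta_i/5)^{2s}$ for $i\ge1$. The numbers $y_i=\ln(10/\eta_i)$ satisfy $y_0\le10$, $y_1\le10\rho$ and $y_{i+1}\le2sy_i+y_{i-1}$. Consequently

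$$\eta_{i+1}\le\eta_i^2/100,\qquad\eta_i\ge\exp(-10\rho^i). \tag{3.15}$$

**Lemma 3.4.** *Suppose that $k\ge1$ rounds have been answered as in Section 3.3, with $|I_k|=1$, and let $r_0$ be the root of $F_k$. Suppose that the method returns $(\hat x,\hat\lambda)$ after $\nu\ge0$ further rounds. These can be answered so that Lemma 3.1 yields a problem with $w(\lambda^*)\in[r_0,r_0+10^{-6}]$ and*

$$|\hat\lambda-\lambda^*|>\eta_{\nu+1}\lambda^*,\qquad\|\hat x-x^*\|>\eta_{\nu+1}\alpha .$$

*Proof.* The interval $X=[r_0,r_0+10^{-6}]$ lies within distance 5 of $I_k$. It therefore lies in $I_0$, at distance at least 15 from the first $k$ nodes. On $X$ the sum (3.12) for $j=k$ is less than $\frac12$. By (3.6) and (3.7), both $B_k$ and its factor $T_0^{ps}$ are at least $\frac12$ on $X$, and their logarithmic derivatives have modulus at most $\frac12$ there.

From here on we number the further rounds $1,\dots,\nu$, with nodes $a_1,\dots,a_\nu$, and write $F_0,B_0$ for the former $F_k,B_k$. We may assume $\hat\lambda\ge0$, and we put $a_{\nu+1}=w(\hat\lambda)$.

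*Step 1: the size of $B_i$.* Let $0\le i\le\nu$, $u\in X$, and $|u-a_l|\ge\eta_l$ for $1\le l\le i$. We claim that

$$B_i(u)\ge\Pi_i,\qquad\max\big(B_i(u),|B_i'(u)|\big)\ge\Pi_i/\eta_i. \tag{3.16}$$

Every solve of round $l$ uses a node at distance at least $\eta_l$ from $u$. Since $\tanh(\xi/4)\ge\xi/5$ for $0\le\xi\le1$, the first inequality follows. So does the second for $i=0$.

Let $i\ge1$. If some solve of round $i$ uses a node at distance more than $\eta_{i-1}/8$ from $u$, then by (3.15)

$$B_i(u)\ge\Pi_i\big(\eta_{i-1}/(8\eta_i)\big)^2\ge\Pi_i/\eta_i .$$

Otherwise all $s$ solves use $a_i$, and $\xi=|u-a_i|$ lies in $[\eta_i,\eta_{i-1}/8]$. By (3.7) their contribution to $B_i'/B_i$ has modulus at least $3s/(2\xi)$. All other factors together contribute at most

$$\frac{i+1}2+\sum_{l=1}^{i-1}\frac{2s}{\eta_l}\le\frac{4s}{\eta_{i-1}}\le\frac s{2\xi}.$$

Hence $|B_i'(u)|\ge B_i(u)/\xi\ge\Pi_i(\xi/\eta_i)^{2s}/\xi\ge\Pi_i/\eta_i$. This proves (3.16).

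*Step 2: moving the root.* Put $\zeta(u)=e^{-|u-r_0|/2}$. For $1\le i\le\nu+1$, after learning $a_i$, we construct $F_i$ with root $r_i$ such that

$$DF_i\ge\frac{1+2^{-i}}{100}\,\zeta,\qquad r_i-r_{i-1}\in\{0,4\eta_i\},\qquad|r_i-a_i|\ge2\eta_i. \tag{3.17}$$

For $i=0$ the first inequality follows from Lemma 3.3.

Suppose $F_i$ is given. If $|r_i-a_{i+1}|\ge2\eta_{i+1}$, take $F_{i+1}=F_i$. Otherwise put $r=r_i+4\eta_{i+1}$, so that $|r-a_{i+1}|\ge2\eta_{i+1}$. By (3.15), $r\in X$ and

$$|r-a_l|\ge2\eta_l-4\sum_{j>l}\eta_j\ge\eta_l\qquad(1\le l\le i). \tag{3.18}$$

Consider the two functions

$$\Delta_0=B_i(1-T_r),\qquad\Delta_1=B_i(1-T_r)\tanh\frac{w-r}4 .$$

By (3.6), both satisfy $|D\Delta|\le5\zeta$. By (3.4),

$$f_{\Delta_0}(r)=B_i(r)+\chi B_i'(r),\qquad f_{\Delta_1}(r)=\chi B_i(r)/4. \tag{3.19}$$

Let $\Delta$ be the one for which $y=|f_\Delta(r)|$ is larger. Since $\chi\ge\frac18$, we have $B_i(r)\le32y$ and $|B_i'(r)|\le264y$. So $y\ge\Pi_i/(300\eta_i)$ by (3.16).

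By (3.5), $|f_{F_i}(r)-\frac12|\le32\eta_{i+1}$. Hence $F_{i+1}=F_i+\theta\Delta$ satisfies $f_{F_{i+1}}(r)=\frac12$ for a real $\theta$ with

$$|\theta|\le9600\,\eta_i\eta_{i+1}/\Pi_i\le10^{-3}2^{-i}.$$

This lowers $DF_i$ by at most $2^{-i-1}\zeta/100$. Thus (3.17) holds for $i+1$, and the change is allowed by Lemma 3.2.

*Step 3: the two errors.* Let $F=F_{\nu+1}$, $r=r_{\nu+1}=w(\lambda^*)$ and $\eta=\eta_{\nu+1}$. Since $\chi<1$, (3.17) gives $|\ln(\hat\lambda/\lambda^*)|\ge2\eta$. Hence $|\hat\lambda-\lambda^*|>\eta\lambda^*$.

Inequality (3.18) holds for this $r$ with $i=\nu$, so $\lambda^*$ is not a shift. Form $\Delta_1$ with this $r$ and with $B_\nu$. Then $|D\Delta_1|\le500\,DF$. For $\varphi\in\mathcal K$, Lemma 3.2 shows that $\beta_{\Delta_1}$ annihilates $t\varphi^2$ and $t\varphi/(t+\lambda^*)$. Therefore

$$500\int t\Big(\frac1{t+\lambda^*}-\varphi\Big)^2d\beta_F\ \ge\ \int t\Big(\frac1{t+\lambda^*}-\varphi\Big)^2d\beta_{\Delta_1}=f_{\Delta_1}(r)\ge\frac{\Pi_\nu}{32},$$

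by (3.19) and (3.16). By (3.14), $\Pi_\nu\ge10^7\eta^2$. Now (3.2) gives $\|\hat x-x^*\|>\eta>\eta\alpha$. □

### 3.5 Counting the Rounds.

**Theorem 3.1.** *There is a constant $c$ such that, for $s\ge1$, $\kappa\ge2$ and $\varepsilon\le10^{-8}$, every method with at most $N^*-c$ rounds has both*

$$\|\hat x-x^*\|>\varepsilon\alpha\quad\text{and}\quad|\hat\lambda-\lambda^*|>\varepsilon\lambda^*$$

*on some problem in $\mathcal P_0(\kappa)$ with a square matrix of order $O(sN^*)$. If $\kappa\ge(s+1)^c$, the spectrum of $A^TA$ can also be taken in $[1,\kappa]$.*

*Proof.* Put $\Gamma=c_0\ln(s+1)$, with $c_0$ so large that $\Gamma\ge1$ and $28800\,S\Gamma e^{-\Gamma/2}\le1$ for all $s$. Suppose first that $L\ge22\Gamma$, and let $k=\lfloor\log_2(L/(11\Gamma))\rfloor\ge1$. Define

$$\ell_0=1,\qquad\ell_{i+1}=2\ell_i+4(i+1)\Gamma .$$

Then $\ell_i\le9\Gamma2^i$. In particular $\ell_k\le L-2$, so we can take $I_0$ of length $\ell_k$.

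In round $j=k-i$, where $0\le i<k$, put $\gamma_j=(i+1)\Gamma$ and $\delta_j=2^{-i}/200$. One of the two open halves of $I_{j-1}$ omits $a_j$. Let $I_j$ be the concentric subinterval of this half with length $\ell_i$. Then (3.9) holds, and (3.10) follows from the choice of $\Gamma$. Also $|I_k|=1$.

Let $\nu\ge0$ be the largest integer with $\eta_{\nu+1}\ge\varepsilon$. Since $\eta_{\nu+2}<\varepsilon$, (3.15) gives

$$\nu\ge\ln\ln(1/\varepsilon)/\ln\rho-5 .$$

The first round was idle. By Lemma 3.4, every method with at most $k-1+\nu$ rounds fails in both respects, and $k-1+\nu\ge N^*-O(1)$. The order of $A$ is given by Lemma 3.1.

If $L<22\Gamma$, the first term of $N^*$ is bounded. Carry out the construction with $e^{22\Gamma}$ in place of $\kappa$, so that $k=1$. The root $r_0=w(\mu)$ is then fixed before the method starts. Since $\chi\ge\frac18$, the final multiplier lies in $[\mu,2\mu]$. Present the method with $A/\sqrt\mu$ and $b/\sqrt\mu$. This scaling puts the multiplier into $[1,2]$ and preserves $x^*$, the relative errors and the number of operations. □

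## 4. Monotone Iterations.

We call a method *monotone* if, on every problem in $\mathcal P_0(\kappa)$, all its shifts satisfy $\lambda_j\le\lambda^*$. This includes every iteration that always converges from below, with or without memory.

**Theorem 4.1.** *There is a constant $c>0$ such that, for $s\ge1$ and $\kappa\ge3$, a monotone method that guarantees $\|\hat x-x^*\|\le10^{-8}\alpha$ on $\mathcal P_0(\kappa)$ needs in the worst case at least*

$$\frac{c\,L}{\ln\big((s+1)L\big)}-3$$

*rounds.*

*Proof.* Use Section 3.3 with $I_0=[1-L,-1]$, $\gamma_j=\gamma=2\ln(800SL^2)$ and $\delta_j=1/(100L)$. Suppose that $k$ rounds suffice, where $(k+2)(4\gamma+1)\le L-3$. Then (3.10) holds for $j\le k+2$. For $I_{j-1}=[l,r]$ consider the two intervals

$$I'=[l+\gamma,\ l+\gamma+1],\qquad I''=[l+3\gamma+1,\ r-\gamma].$$

Choosing $I''$ reduces the length by $4\gamma+1$, so there is room for $k+2$ such choices. We choose $I''$ in the idle first round.

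Suppose that in a later round $a_j\ge l+2\gamma+1$. Then $I_j=I'$ would satisfy (3.9), and the root of $F_j$ would be less than $l+\gamma+5<a_j$. Lemma 3.1 would give a problem on which the method names a shift larger than $\lambda^*$. This is excluded. So $a_j<l+2\gamma+1$, and $I_j=I''$ satisfies (3.9).

When the method has finished, add one more idle round with node $0$, and choose $I'$. Lemma 3.4 with $\nu=0$ gives $\|\hat x-x^*\|>5\cdot10^{-8}\alpha$, a contradiction. Hence $(k+2)(4\gamma+1)>L-3$, which is the assertion. □

Reinsch's iteration is Newton's method for $\Phi(\lambda)=1$, where $\Phi=\alpha/\sqrt f$. It needs two solves per round. The function $\Phi$ is increasing and concave on $(0,\infty)$ [11], so from $\lambda_0=1$ the iterates increase and stay at or below $\lambda^*$. To count the steps we use an inequality for Newton's method due to Radzik [10], which is (4.1) below.

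**Theorem 4.2.** *Let $\varepsilon\le\frac12$ and $\tau=\varepsilon^2/3$. If Reinsch's iteration on a problem in $\mathcal P_0(\kappa)$ has $\|x(\lambda_k)-x^*\|>\varepsilon\alpha$ for some $k\ge1$, then*

$$k\ln\frac k{\ln(1/\tau)}\le\ln\frac\kappa\tau .$$

*Proof.* Put $y_j=1-\Phi(\lambda_j)$ and $\Phi_j'=\Phi'(\lambda_j)$. In an eigenbasis of $A^TA$, each component of $x^*$ lies between $0$ and the corresponding component of $x(\lambda_k)$. Hence

$$\|x(\lambda_k)-x^*\|^2\le f(\lambda_k)-\alpha^2=\alpha^2\big((1-y_k)^{-2}-1\big),$$

and so $y_k>\tau$. By concavity, $y_j-y_{j+1}\ge\Phi_{j+1}'(\lambda_{j+1}-\lambda_j)=\Phi'_{j+1}y_j/\Phi_j'$. Therefore

$$\frac{\Phi_{j+1}'}{\Phi_j'}\le1-\frac{y_{j+1}}{y_j}\le\ln\frac{y_j}{y_{j+1}}. \tag{4.1}$$

The sum of these ratios over $j<k$ is at most $\ln(1/\tau)$. The inequality between the arithmetic and geometric means gives $\Phi_k'/\Phi_0'\le(\ln(1/\tau)/k)^k$. Concavity also gives $\Phi_0'\le\Phi(1)\le1$ and $\Phi_k'\ge y_k/(\lambda^*-\lambda_k)\ge\tau/\kappa$. □

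**Corollary 4.1.** *Fix $s\ge2$ and $\varepsilon\le10^{-8}$, and let $\kappa\to\infty$. The least number of rounds that guarantees $\|\hat x-x^*\|\le\varepsilon\alpha$ on $\mathcal P_0(\kappa)$ is $\log_2\ln\kappa+O(1)$, where the $O(1)$ term may now depend on $s$ and $\varepsilon$. Among monotone methods it has the exact order $\ln\kappa/\ln\ln\kappa$, and Reinsch's iteration attains this order.*

## 5. Generalizations.

Section 2 uses only the form (1.1) and the positive definiteness of $H(\lambda)$ for $\lambda>0$. Both remain true if $\|Ax-b\|^2$ is replaced by a convex quadratic function whose Hessian has no null vector in common with $C$. The upper bound therefore holds for the convex trust region subproblem with multiplier in $[1,\kappa]$. The lower bound holds there too, since a product with $A^TA$ amounts to two products in our model.

A bound on the condition number can take the place of the bracket.

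**Corollary 5.1.** *Let $\varepsilon\le10^{-8}$ and $\kappa\ge\max(2,(s+1)^c)$, with $c$ as in Theorem 3.1. Consider all problems with $C=I$, $d=0$, $\alpha>0$ and the spectrum of $A^TA$ in $[1,\kappa]$, with no bracket for $\lambda^*$ given. The least number of rounds that guarantees $\|\hat x-x^*\|\le\varepsilon\alpha$ on this class is $N^*+O(1)$.*

*Proof.* The lower bound is contained in Theorem 3.1. For the upper bound, one round at $\lambda=0$ either solves the problem or shows that $\lambda^*>0$. In the second case put $R=\|A^Tb\|/\alpha$. From $\|x^*\|=\alpha$ we get

$$\lambda^*+1\le R\le\lambda^*+\kappa\le\kappa(\lambda^*+1).$$

Thus $\lambda^*+1$ lies in $[\max(1,R/\kappa),R]$, a bracket of ratio at most $\kappa$. It is the multiplier of the convex objective $\|Ax-b\|^2-\|x\|^2$, which has the same constrained solution $x^*$. Apply Section 2 to this objective.

All trial values can be kept in the bracket: the bracket from Lemma 2.2 may be intersected with the previous one, and the iterates of (b) stay in $[l,r]$ because $f_W=f$ at $l$ and $r$. The corresponding shifts of $A^TA$ are therefore nonnegative. □

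Our lower bounds do not cover randomized methods, negative or complex shifts, or methods that work on the entries of the matrices, such as the bidiagonalization in [5]. We have not analyzed rounding errors.
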